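# Sharp Exponents for Continuity and Value Iteration in (Switched) Homogeneous Systems with Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a modulus of continuity for the value function, and a convergence rate for value iteration, for asymptotically controllable switched homogeneous systems with locally Lipschitz modes. The cost is the undiscounted cost of Rinehart, Dahleh, and Kolmanovsky, but the switching costs may vanish. Let $\Lambda$ bound the value function on the unit sphere, and let $\nu$ bound the rate at which the degree-1 normalization of the dynamics expands areas. On the sphere, the value function is Lipschitz if $\nu<0$, log-Lipschitz if $\nu=0$, and Hölder with exponent $\alpha=1/(1+\Lambda\nu)$ if $\nu>0$. The last two moduli are attained. For $\nu>0$, value iteration started from a quadratic upper bound has error $O(k^{-\alpha}\exp(-c\kappa^{1/(1+\alpha)}k))$ after $k$ steps, where $\kappa\in[0,1]$ is a lower bound on the switching costs. Within this class of systems, $\alpha$ cannot be increased in either factor. As an application, we bound the error caused by sampling.

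**Index Terms**

Switched systems, Homogeneous systems, Value iteration, Hölder continuity

## I. INTRODUCTION

This paper concerns two questions about undiscounted optimal control of homogeneous systems: how regular the value function is, and how quickly value iteration approaches it. We treat regularity in both discrete time (DT) and continuous time (CT), and value iteration for CT switched systems.

Rinehart, Dahleh, and Kolmanovsky [1] prove that the value function of an asymptotically controllable switched homogeneous system is continuous, provided that every switch has a positive cost [1, Theorem 1]. They deduce this from the uniform convergence of value iteration, which they obtain from a condition of Rantzer [2]. Their theorem gives no modulus of continuity. If $\kappa$ is the smallest switching cost, their argument gives an error bound of the form $e^{-c\kappa k}$ after $k$ iterations, and it does not apply when $\kappa=0$.

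We keep their assumptions on the dynamics and remove the positivity of the switching costs. Theorem 2 gives an explicit modulus of continuity, governed by the rate at which the dynamics expand areas. When this modulus is $\delta^\alpha$, Theorem 3 raises the convergence rate of value iteration from order $\kappa$ to order $\kappa^{1/(1+\alpha)}$. For iterations started above the value function, it also gives the error $O(k^{-\alpha})$ when $\kappa=0$. Section VI shows that these exponents are optimal for Lipschitz dynamics.

For discounted problems, the division into Lipschitz, log-Lipschitz, and Hölder cases is classical. See [3], and see Harder and Peitz [4] for sharp constants. We borrow from that theory the idea of following one input until two trajectories separate. Here the role of the discount is played by the norm of the state, which depends on both the input and the initial condition.

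The closest undiscounted regularity result is due to Berger [5]. He proves Lipschitz continuity for DT switched linear systems with Lipschitz costs and joint spectral radius below one. For positive-definite quadratic costs, our Theorem 1 needs only stabilizability and contraction of areas. Example 1 shows that, if areas may be preserved, a switched linear-quadratic value function can be nowhere differentiable on an open cone.

Homogeneity is exploited for control design and value iteration in [6]–[8], and geometric convergence for DT switched linear-quadratic problems is proved in [9]. Small switching costs are studied in other settings in [10]–[12]. Our comparison of trajectories through the time spent in each mode is a standard chattering estimate, used here in the form found in [13].

## II. HOMOGENEOUS SYSTEMS IN DISCRETE AND CONTINUOUS TIME

### A. Notation and Assumptions for DT Systems

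Let $S$ be the Euclidean unit sphere in $\mathbb R^n$, $n\ge2$. We write $\hat x=x/\|x\|$ and $a_\pm=\max\{\pm a,0\}$. A map $F$ is *degree-$d$ homogeneous* if $F(ax)=a^dF(x)$ for $a\ge0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The DT system is
$$x(t+1)=f(x(t),u(t)).$$
Its state also includes a mode $i$ in a finite set $Q$. The inputs available in mode $i$ form an arbitrary nonempty set, and each input determines the next mode. The value function $V_i^*(x)$ is the infimum of $\sum_{t\ge0}L(x(t),u(t))$ from the initial pair $(x,i)$. We omit the mode index when it is clear.

*Assumption 1:* There are $d\ge1$ and $\ell,L_0,\Lambda>0$ such that, for every input $u$, the map $f(\cdot,u)$ is degree-1 homogeneous and $\ell$-Lipschitz, the cost $L(\cdot,u)$ is degree-$d$ homogeneous, and for $x,y\in S$,
$$L(x,u)\ge L_0,\qquad L(y,u)\le(1+\ell\|x-y\|)L(x,u),\qquad V_i^*(x)\le\Lambda .$$

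### B. Notation and Assumptions for CT Systems

The CT system of [1] is $\dot y=g_i(y)$, where $i\in Q$, $|Q|=m$, and $g_i$ is locally Lipschitz and homogeneous of degree $d_i\ge1$. The running cost is $\|y\|^{1+d_i}$, and a switch from $i$ to $j$ costs $K_{ij}\|y\|^2$, with $K_{ii}=0$. By a change of time [1, Proposition 3], its value function equals that of
$$\dot z=f_i(z),\qquad f_i(z)=\|z\|^{1-d_i}g_i(z), \tag{1}$$
with running cost $\|z\|^2$ and the same switching costs. We work with (1).

A *plan* $\pi$ is a finite sequence of modes $i_0,\dots,i_N$, consecutive ones distinct, with nonnegative dwell times. If its duration is $T$ and its switching times are $t_1,\dots,t_N$, its cost from $z(0)=x$ is
$$J(x,\pi)=\int_0^T\|z\|^2dt+\sum_{r=1}^NK_{i_{r-1}i_r}\|z(t_r)\|^2 .$$
A *law* is defined likewise on $[0,\infty)$, with finitely many switches in each bounded interval. The value function $J_i^*(x)$ is the infimum of the costs of laws starting in mode $i$. Requiring positive dwell times, as in [1], gives the same infimum (Remark 2).

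*Assumption 2:* The fields $f_i$ are degree-1 homogeneous and $\ell$-Lipschitz, $K_{ij}\ge0$, and $J_i^*\le\Lambda$ on $S$.

This assumption holds for the asymptotically controllable systems of [1]; see [1, Proposition A.1]. Indeed, by compactness, finitely many plans suffice to halve the norm of every state, and the cost of repeating them is bounded by a geometric series. The argument gives a single $\Lambda$ for all $K$ in a bounded set.

We will often use the bounds
$$e^{-\ell t}\|x\|\le\|z(t)\|\le e^{\ell t}\|x\|,\qquad J_i^*(x)\ge\|x\|^2/(2\ell). \tag{2}$$
Finally, define the *gap* of a plan by
$$G(x,\pi)=J(x,\pi)+J^*_{i_N}(z(T))-J^*_{i_0}(x).$$
The gap is nonnegative and additive under concatenation. Every initial part of an $\eta$-optimal law has gap at most $\eta$.

## III. THE DT VALUE FUNCTION

Assumption 1 is in force throughout this section.

### A. Decay and Expansion Factors

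*Definition 1:* A number $\gamma\in(0,1)$ is a **decay factor** if there is a constant $A$ such that, for every initial pair and every $\eta>0$, some $\eta$-optimal input satisfies
$$L(x(t),u(t))\le A\gamma^{t-s}\|x(s)\|^d\qquad(0\le s\le t). \tag{3}$$

*Definition 2:* A number $\rho>0$ is an **expansion factor** if there is a constant $M$ such that every $t$-step transition map $F$ satisfies
$$\|F(x)\|^d\limsup_{S\ni y\to x}\frac{\|\hat F(y)-\hat F(x)\|}{\|y-x\|}\le M\rho^t \tag{4}$$
at each $x\in S$ with $F(x)\ne0$.

Both factors always exist, and for $d=2$ the second one measures the growth of areas.

*Proposition 1:*

(a) If $\gamma\in(0,1)$ and $L(x,u)\ge(1-\gamma)V^*(x)$ for all states and available inputs, then $\gamma$ is a decay factor with $A=2e\Lambda$. This applies whenever $\gamma\ge1-L_0/\Lambda$.

(b) The number $\ell^d$ is an expansion factor.

(c) If $d=2$ and $F$ is differentiable at $x$, the left side of (4) is at most the product of the two largest singular values of $DF(x)$.

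*Proof:* (a) Take $\eta_t>0$ with $\sum\eta_t\le\gamma$, and write $v_t=V^*(x(t))$. By the Bellman equation, we can choose $u(t)$ so that
$$L(x(t),u(t))+v_{t+1}\le(1+\eta_t)v_t .$$
Then $v_{t+1}\le(\gamma+\eta_t)v_t$, so $v_t\le e\gamma^{t-s}v_s$. Since $L(x(t),u(t))\le2v_t$, (3) follows. The total cost is at most $v_0+ev_0\sum\eta_t$, and $\sum\eta_t$ can be taken arbitrarily small.

(b) The limit superior in (4) is at most $\ell^t/\|F(x)\|$, and $\|F(x)\|\le\ell^t$.

(c) For a unit vector $\xi\perp x$, the number $\|F(x)\|^2\|D\hat F(x)\xi\|$ is the area of the parallelogram spanned by $F(x)$ and $DF(x)\xi$. By Euler's identity, $F(x)=DF(x)x$. This parallelogram is therefore the image of a unit square under $DF(x)$. ■

### B. A Modulus of Continuity

Given $\gamma$ and $\rho$, set $\omega(0)=0$ and
$$\omega(\delta)=\begin{cases}\delta,&\rho<1,\\ \delta\log(e+1/\delta),&\rho=1,\\ \delta^\alpha,\quad\alpha=\dfrac{\log(1/\gamma)}{\log(\rho/\gamma)},&\rho>1.\end{cases} \tag{5}$$
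This function is increasing. It satisfies $\omega(\delta)\ge\delta$ for $\delta\le1$, and $\omega(a\delta)\le a\omega(\delta)$ for $a\ge1$.

*Theorem 1:* Under Assumption 1, let $\gamma$ be a decay factor and $\rho$ an expansion factor. Then
$$|V_i^*(x)-V_i^*(y)|\le C\omega(\|x-y\|)\qquad(x,y\in S),$$
where $C$ depends only on $d,\ell,L_0,\Lambda,A,M,\gamma,\rho$.

*Proof:* If $\rho<1$, we may enlarge it within $(0,1)$, so assume $\rho>\gamma$. Join $x$ to $y\ne x$ by a shortest arc in $S$, of length $\delta$. Take an $\eta$-optimal input from $x$ that satisfies (3), and let $F_t$ be its transition maps. Put
$$r_t=\|F_t(x)\|,\qquad a_t=\delta\rho^t/r_t^d\in(0,\infty].$$
By (3), $L_0r_t^d\le A\gamma^{t-s}r_s^d$, and so $a_s\le(A/L_0)(\gamma/\rho)^{t-s}a_t$. Hence, for some $C_1\ge1$,
$$\sum_{s\le t}a_s\le C_1a_t,\qquad a_t\ge c\delta(\rho/\gamma)^t. \tag{6}$$
Let $C_2=2(2\ell)^dM/\rho$ and $\bar a=\min\{1,(\log2)/(C_1C_2)\}$. Since $V^*$ is bounded on $S$, we may assume $\delta\le\bar a$. Let $T+1$ be the first index at which $a_t>\bar a$.

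We claim that, for $t\le T$ and every $w$ on the arc,
$$\left|\log\frac{\|F_t(w)\|}{r_t}\right|\le C_2\sum_{s\le t}a_s,\qquad\|\hat F_t(w)-\hat F_t(x)\|\le2^dMa_t. \tag{7}$$
The first inequality is clear for $t=0$. If it holds at time $t$, then $\|F_t\|\ge r_t/2$ on the arc. The map $\hat F_t$ is then Lipschitz on the arc, and integrating (4) along the arc gives the second inequality.

If also $t<T$, compare $\|f(\hat F_t(w),u(t))\|$ with $\|f(\hat F_t(x),u(t))\|=r_{t+1}/r_t\le\ell$. Their ratio differs from 1 by at most
$$\ell\,2^dMa_t\frac{r_t}{r_{t+1}}=\frac{\ell\,2^dM}{\rho}\left(\frac{r_{t+1}}{r_t}\right)^{d-1}a_{t+1}\le\frac{C_2a_{t+1}}2\le\frac12 .$$
The logarithm of the ratio thus has absolute value at most $C_2a_{t+1}$. By homogeneity, this gives the first inequality at time $t+1$ and proves the claim.

Now apply the same input from $y$ at times $0,\dots,T$. By (3), (6), (7), and Assumption 1,
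$$L(F_t(y),u(t))\le(1+Ca_t)L(F_t(x),u(t))\le L(F_t(x),u(t))+C\delta\rho^t .$$
The state reached satisfies $\|F_{T+1}(y)\|\le2r_{T+1}+Ca_Tr_T$. Since $a_T\le1$ and $a_{T+1}>\bar a$,
$$V^*(F_{T+1}(y))\le C(r_{T+1}^d+a_Tr_T^d)\le C\delta\rho^T .$$
It follows that
$$V_i^*(y)\le V_i^*(x)+\eta+C\delta\sum_{t=0}^T\rho^t .$$
By (6), $(\rho/\gamma)^T\le C/\delta$, so the last term is at most $C\omega(\delta)$ in each case of (5). Let $\eta\to0$ and exchange $x$ and $y$. ■

## IV. THE CT VALUE FUNCTION AND VALUE ITERATION

Assumption 2 is in force in this section and the next. Call $\nu\in\mathbb R$ an *expansion rate* if, for some $M$, the transition map of every plan of duration $t$ satisfies (4) with $d=2$ and $\rho=e^\nu$.

As in Proposition 1(b), $\nu=2\ell$ is always an expansion rate. Suppose that the $f_i$ are $C^1$ away from the origin. By Proposition 1(c) and the standard estimate for areas under a flow [14], one may then take for $\nu$ the maximum, over $Q\times S$, of the sum of the two largest eigenvalues of $(Df_i+Df_i^\top)/2$. In the plane, this is the largest divergence of a mode.

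Fix an expansion rate $\nu$, and define $\omega$ by (5) with $\gamma=e^{-1/\Lambda}$ and $\rho=e^\nu$.

### A. Continuity with Nonnegative Switching Costs

*Proposition 2:* Every plan of duration $T$ satisfies
$$J^*(z(T))\le e^{-T/\Lambda}J^*(x)+G(x,\pi). \tag{8}$$
Equivalently, $J(x,\pi)\ge(1-e^{-T/\Lambda})J^*(x)$.

*Proof:* Write $G=G(x,\pi)$. Let $W(t)$ be the cost of the part of the plan that remains at time $t$, plus $J^*(z(T))$. That part has gap at most $G$, so $W(t)-G\le\Lambda\|z(t)\|^2$. Between switches $\dot W=-\|z\|^2$, and at a switch $W$ does not increase. Hence $e^{t/\Lambda}(W(t)-G)$ is nonincreasing. Its initial value is $J^*(x)$. ■

*Theorem 2 (Continuity of the CT value function):* Under Assumption 2, for every expansion rate $\nu$,
$$|J_i^*(x)-J_i^*(y)|\le C\omega(\|x-y\|)\qquad(x,y\in S),$$
where $C$ depends only on $\ell,\Lambda,M,\nu$. Thus $J_i^*$ is Lipschitz on $S$ if $\nu<0$, log-Lipschitz if $\nu=0$, and Hölder with exponent
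$$\alpha=\frac1{1+\Lambda\nu}$$
if $\nu>0$.

*Proof:* Regard each plan of duration 1 as an input of a DT system, with incremental cost $J(x,\pi)$. The value function of this system is $J^*$. Its one-step maps are $e^\ell$-Lipschitz, and its incremental cost is at least $e^{-2\ell}$ on $S$.

Let $z$ and $z'$ be the trajectories of one plan from $x,y\in S$. Gronwall's inequality and (2) give $\|z'(t)\|\le(1+e^{2\ell}\|x-y\|)\|z(t)\|$ for $t\le1$. Hence $J(y,\pi)\le(1+C\|x-y\|)J(x,\pi)$, whatever the switching costs are. So Assumption 1 holds with $d=2$.

By Propositions 2 and 1(a), $e^{-1/\Lambda}$ is a decay factor. Theorem 1 applies. ■

### B. Plans with Few Switches

Define $\kappa,h\in[0,1]$ by
$$\kappa=\min\Big\{1,\min_{i\ne j}K_{ij}\Big\},\qquad h\,\omega(h)=\kappa .$$
Thus $h=\kappa^{1/2}$ if $\nu<0$, and $h=\kappa^{1/(1+\alpha)}$ if $\nu>0$. The constants in this subsection depend only on $\ell,\Lambda,M,\nu,m$.

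For a plan $\pi$ and $t\ge0$, let $O_j(t)$ be the time spent in mode $j$ up to time $t$. After the plan ends, we hold both $O_j$ and the state constant.

*Definition 3:* A plan $\pi'$ is an **$\epsilon$-copy** of $\pi$ if the following conditions hold.

- The two plans have the same first mode and the same last mode.
- $|O_j'(t)-O_j(t)|\le\epsilon$ for all $j$ and $t$.
- The switches of $\pi'$ are assigned pairwise disjoint sets of switches of $\pi$. Each switch of $\pi'$ occurs within time $\epsilon$ of those assigned to it, and its constant $K_{ij}$ is at most the sum of theirs.

*Proposition 3:* Let $\pi'$ be an $\epsilon$-copy of $\pi$, with $\epsilon\le1$ and both durations at most 2. If $N_0$ switches of $\pi$ are unassigned, then for $x\in S$,
$$G(x,\pi')+c\kappa N_0\le C\big(G(x,\pi)+\omega(\epsilon)\big).$$

*Proof:* The two trajectories satisfy
$$z'(t)-z(t)=\sum_j\int_0^t\big(f_j(z')-f_j(z)\big)\,dO_j'+\sum_j\int_0^tf_j(z)\,d(O_j'-O_j).$$
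The supremum and the total variation of $t\mapsto f_j(z(t))$ are at most $C$. Integration by parts bounds the second sum by $C\epsilon$, and Gronwall's inequality gives $\|z'-z\|\le C\epsilon$.

The durations differ by at most $m\epsilon$, so the running costs differ by at most $C\epsilon$. By Theorem 2, the terminal values differ by at most $C\omega(\epsilon)$. The trajectories are Lipschitz in time and bounded away from zero, so the switches of $\pi'$ cost at most $1+C\epsilon$ times the assigned switches of $\pi$. The unassigned switches cost at least $e^{-4\ell}\kappa N_0$. Therefore
$$G(x,\pi')+e^{-4\ell}\kappa N_0\le G(x,\pi)+C\epsilon J(x,\pi)+C\omega(\epsilon).$$
Finally, $J(x,\pi)\le\Lambda+G(x,\pi)$. ■

*Proposition 4:* For every integer $q\ge1$, a plan of duration at most 1 has a $(1/q)$-copy of the same duration with at most $m^2q$ switches, each of which is assigned exactly one switch.

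*Proof:* Cut the plan into $q$ blocks of equal duration. In the mode sequence of each block, mark the last entry and the first occurrence of every mode. Between consecutive marked entries, erase loops until a path without repeated modes remains. This leaves at most $m$ paths, each with fewer than $m$ switches.

Every remaining switch is a switch of the original block, and every mode of the block is still visited. Give each mode its whole occupation time in the block at one of its visits, and zero time at the others. The occupation times then agree at the ends of all blocks, and each remaining switch stays within its block. ■

The next estimate is the source of the improved convergence rate.

*Proposition 5:* If $\kappa>0$ and $x\ne0$, the number $N$ of switches in a plan of duration $T$ satisfies
$$N\le C\left(\frac{1+T}{h}+\frac{G(x,\pi)}{\kappa\min_{[0,T]}\|z\|^2}\right).$$

*Proof:* Cut the plan into at most $1+T$ pieces of duration at most 1. Let piece $r$ have $N_r$ switches, gap $G_r$, and initial state $z_r$. Apply Propositions 4 and 3 with $q=\lceil1/h\rceil$. The gap of the copy is nonnegative, so by homogeneity
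$$c\kappa(N_r-m^2q)\le C\big(G_r/\|z_r\|^2+\omega(h)\big).$$
Use $\omega(h)=\kappa/h$ and sum over $r$. ■

*Proposition 6:* There are $\bar\epsilon>0$ and $\vartheta\in(0,1)$ with the following property. Run plans $\pi_0,\pi_1,\dots$ of duration at least $1/2$ in succession from $x_0\in S$, and let $x_t$ be the initial state of $\pi_t$. If $G(x_t,\pi_t)\le\epsilon_t\|x_t\|^2$ with $\epsilon_t\le\bar\epsilon$, then $\|x_t\|^2\le C\vartheta^t$, and the total gap is at most $C\sum_t\vartheta^t\epsilon_t$.

*Proof:* By (2) and (8), $J^*(x_{t+1})\le\vartheta J^*(x_t)$ with $\vartheta=e^{-1/(2\Lambda)}+2\ell\bar\epsilon$. Choose $\bar\epsilon$ so that $\vartheta<1$, use (2) again, and add the gaps. ■

### C. Convergence of CT Value Iteration

Fix $T_0>0$. A *stage* from mode $i$ is a pair $(\tau,j)$ with either $j\ne i$ and $0\le\tau\le T_0$, or $j=i$ and $\tau=T_0$. Value iteration is
$$J_i^{k+1}(x)=\inf_{(\tau,j)}\left\{\int_0^\tau\|z\|^2dt+K_{ij}\|z(\tau)\|^2+J_j^k(z(\tau))\right\}, \tag{9}$$
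where $z$ follows mode $i$ from $x$. Every law splits into stages, so $J^*$ is a fixed point of (9). A sequence of $k$ stages with duration $T$ and $N$ switches satisfies
$$k\le N+T/T_0. \tag{10}$$

We now state the main convergence result.

*Theorem 3 (Rate of value iteration):* Under Assumption 2, let $B\ge\Lambda$ and $0\le J_i^0(x)\le B\|x\|^2$. There are $c,C>0$, depending only on $\ell,\Lambda,M,\nu,m,T_0,B$, such that the following hold on $S$.

(a) If $J^0\ge J^*$, then for all $k\ge1$,
$$0\le J_i^k-J_i^*\le C\,\omega(1/k)\,e^{-chk}.$$
This includes the case $\kappa=h=0$.

(b) If $\kappa>0$, then without the condition $J^0\ge J^*$, for all $k\ge C/\kappa$,
$$|J_i^k-J_i^*|\le Ce^{-ch(k-C/\kappa)}.$$

*Proof:* Let $\underline J^k$ and $\bar J^k$ be the iterates from $0$ and from $2\ell BJ^*$. By (2) and monotonicity, both $J^k$ and $J^*$ lie between them. If $J^0\ge J^*$, then also $J^k\ge J^*$. Since $2\ell B\ge1$ and costs are nonnegative, $\bar J^1\le\bar J^0$. Hence
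$$E_k=\max_i\sup_S(\bar J_i^k-J_i^*)$$
is finite and nonincreasing. Fix $x\in S$ and an initial mode.

*Step 1: $E_k\le C\omega(1/k)$.* Apply Propositions 3 and 4 to the beginning of a nearly optimal law. For every integer $p\geq1$ and every pair $(w,j)$, this gives a plan of duration 1 with at most $m^2p$ switches and gap at most $C\omega(1/p)\|w\|^2$. Fix $p_*$ so that $C\omega(1/p_*)\le\bar\epsilon$.

Given an integer $q\ge1$, run $q$ such plans in succession, with
$$p_t=p_*+\lceil q/(t+1)^2\rceil,\qquad t=0,\dots,q-1.$$
The resulting plan has duration $q$ and at most $Cq$ switches. Since $\omega(1/p_t)\le(t+1)^2\omega(1/q)$, Proposition 6 bounds its gap by $C\omega(1/q)$ and its squared final norm by $C\vartheta^q$.

After its last dwell time is prolonged by less than $T_0$, the plan consists of at most $Cq$ stages. The prolongation and the terminal cost $\bar J^0$ add at most $C\vartheta^q\le C\omega(1/q)$. Thus $E_k\le C\omega(1/q)$ for $k\ge Cq$, which proves the claim.

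*Step 2: $E_{2k}\le Ce^{-chk}E_k$.* We may assume $\kappa>0$. Let $\pi$ consist of the first $k$ stages of an $\eta$-optimal law, and let $T\le kT_0$ be its duration. If $\eta\le\kappa e^{-2\ell kT_0}$, then (2), (10), and Proposition 5 give $k\le C(1+T)/h$. By (2) and (8),
$$\|z(T)\|^2\le Ce^{-chk}+C\eta .$$
Using $\pi$ for the first $k$ stages gives
$$\bar J^{2k}(x)-J^*(x)\le\eta+E_k\|z(T)\|^2 .$$
Let $\eta\to0$. Steps 1 and 2 prove (a), and they also bound $J^k-J^*$ from above in (b).

*Step 3: the iterates from zero.* Let $\kappa>0$. The $k$-stage plans form a finite union of compact sets on which the cost is continuous. So some such plan $\pi$ has cost $\underline J^k(x)$. Let $T$ be its duration and $W(t)$ its remaining cost at time $t$.

At the start of each stage, $W$ equals an iterate $\underline J^{k'}$ at the current state, so $W\le\Lambda\|z\|^2$ there. A stage lasts at most $T_0$, so $W\le C\|z\|^2$ at all times. Since $\dot W=-\|z\|^2$ between switches, we obtain $W(t)\le Ce^{-c(t-s)}\|z(s)\|^2$ for $s\le t$. If $T\ge1$, then also $W(T-1)\ge c\|z(T)\|^2$. Using (2) for $s>T-1$, we conclude that
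$$\|z(T)\|^2\le Ce^{-c(T-s)}\|z(s)\|^2\qquad(0\le s\le T). \tag{11}$$

Because $\underline J^k\le J^*$, the gap of $\pi$ is at most $\Lambda\|z(T)\|^2$. By (11), this is at most $C\min_{[0,T]}\|z\|^2$. Proposition 5 and (10) now give
$$k\le C(1+T)/h+C/\kappa .$$
Finally, since the gap is nonnegative,
$$J^*(x)-\underline J^k(x)\le\Lambda\|z(T)\|^2\le Ce^{-cT}\le Ce^{-ch(k-C/\kappa)}.\qquad■$$

The delay of order $1/\kappa$ in (b) is necessary. If $m\ge2$ and every switching constant equals $\kappa$, then $k$ instantaneous switches give $\underline J^k\le k\kappa$ on $S$, whereas $J^*\ge1/(2\ell)$. Taking $\kappa=0$ shows that the condition $J^0\ge J^*$ cannot simply be dropped from (a).

*Remark 1:* Iteration (9) is the one analyzed in the proof of [1, Proposition 4]. The iteration displayed in [1, (12)] also permits $j=i$ with $\tau<T_0$. It has zero as a fixed point, so it does not converge to $J^*$ from below. Part (a) holds for it as well, because its iterates then lie between $J^*$ and those of (9).

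## V. APPLICATION TO SAMPLED CONTROL

Sample (1) with period $\Delta$, allow the mode to change only at positive multiples of $\Delta$, and use the incremental cost $(\Delta+K_{i(t)i(t+1)})\|x(t)\|^2$. Let $V_i^\Delta$ be the resulting value function. Its convergence to $J_i^*$ for positive switching costs is [1, Theorem 2]. The preceding estimates give a rate, and they cover all nonnegative switching costs.

*Theorem 4:* Under Assumption 2, there are $c,C>0$, depending only on $\ell,\Lambda,M,\nu,m$, such that for $0<\Delta\le c$ we have $|V_i^\Delta-J_i^*|\le C\omega(\epsilon)$ on $S$. Here one may take

(a) $\epsilon=\sqrt\Delta$ in all cases;

(b) $\epsilon=\Delta/h$ if $\kappa>0$;

(c) $\epsilon=\Delta$ if $K_{ij}\le K_{il}+K_{lj}$ for all $i,l,j$.

*Proof:* Call a plan or law *sampled* if its finite dwell times are positive multiples of $\Delta$. By (2), the DT and CT costs of a sampled law agree up to a factor $e^{\pm2\ell\Delta}$. This gives $V^\Delta\ge J^*-C\Delta$ on $S$. For the upper bound, by Proposition 6, it suffices to find from each pair in $S\times Q$ a sampled plan of duration at least $1/2$ and gap at most $C\omega(\epsilon)$, with $\epsilon$ small.

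Take a plan of duration 1 with $N$ switches. Rounding each dwell time up to a positive multiple of $\Delta$ inserts a total time of at most $(N+1)\Delta$, so it produces an $(N+1)\Delta$-copy. For (a), Propositions 3 and 4 supply a plan with $N\le C/\sqrt\Delta$ and gap at most $C\omega(\sqrt\Delta)$. For (b), Proposition 5 supplies a plan with $N\le C/h$ and arbitrarily small gap. In both cases, round the plan and apply Proposition 3. If $\Delta/h$ is not small, (b) follows from (a).

For (c), take a plan $\pi$ of duration 1 with gap at most $\Delta$. Let $s_1<\dots<s_P$ be the times at which some occupation time $O_j$ first reaches a new positive multiple of $\Delta$. Let $j_r$ be the mode in use just before $s_r$. Since $\sum_jO_j(t)=t$ on $[0,1]$,
$$r\Delta\le s_r<(r+m)\Delta,\qquad P\Delta\le1<(P+m)\Delta .$$
Let $j_0$ and $j_{P+1}$ be the first and last modes of $\pi$. Define $\pi'$ by using $j_0,\dots,j_{P+1}$ for one period each. Then $|O_j'((r+1)\Delta)-O_j(s_r)|\le\Delta$. Occupation times are 1-Lipschitz, so $|O_j'-O_j|\le C\Delta$ everywhere.

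With $s_0=0$, the switches of $\pi$ in $[s_r,s_{r+1})$, or in $[s_P,1]$ when $r=P$, lead from $j_r$ to $j_{r+1}$. If $j_r\ne j_{r+1}$, assign them to the corresponding switch of $\pi'$. By the triangle inequality for $K$, the plan $\pi'$ is a $C\Delta$-copy of $\pi$. Proposition 3 applies. ■

*Remark 2:* Sampled laws have positive dwell times. Part (a) therefore shows that forbidding zero dwell times does not change $J^*$.

## VI. EXAMPLES

### A. Sharpness of the Modulus

*Example 1:* Let $1/2\le\gamma<1$ and $\Lambda=2/(1-\gamma)$. Consider the planar DT switched linear system with matrices
$$A_\pm=\sqrt\gamma\begin{bmatrix}1&0\\ \pm1&2\end{bmatrix},\qquad A_0=0 .$$
The incremental cost is $\|x\|^2$ for $A_\pm$ and $\Lambda\|x\|^2$ for $A_0$. Assumption 1 holds, and $\rho=\det A_\pm=2\gamma$ is an expansion factor.

The matrices $A_\pm$ send $\theta=x_2/x_1$ to $2\theta\pm1$. They preserve the cone $|x_2|\ge2|x_1|$ and do not decrease norms there, so $A_0$ is optimal on that cone. An optimal trajectory starting outside the cone thus has $|\theta|\le5$ until it is sent to zero. Hence $\gamma$ is a decay factor.

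The set $|\theta|\ge1$ is also invariant under $A_\pm$, so $V^*(1,\theta)\ge\sum_t2\gamma^t=\Lambda$ there. From $(1,\theta)$ with $|\theta|\le1$, the rule that keeps $|\theta|\le1$ costs at most $\Lambda$. No departure from this rule can lower the cost, so the rule is optimal.

Under this rule, $\phi_t=1-|\theta(t)|$ follows the tent map $\phi_{t+1}=1-|1-2\phi_t|$. Iterating the identity $\phi_0(1-\phi_0)=\frac14\big(\phi_1+\phi_1(1-\phi_1)\big)$ gives $1+\theta^2=2-\sum_{j\ge0}4^{-j}\phi_j$. Therefore
$$V^*(1,\theta)=\Lambda-\sum_{t\ge0}c_t\phi_t,\qquad c_t=\sum_{j=0}^t\gamma^{t-j}4^{-j}\ge\gamma^t .$$
This is a series of Takagi type. Such discounted sums along orbits appear in [15], and the following argument is the classical one [16].

Over a dyadic interval of $\phi_0$ of length $2^{-N}$, the difference quotient of the series is $\sum_{t\le N}\pm2^tc_t$. Along nested dyadic intervals, successive quotients differ by at least 1. So $V^*$ is differentiable at no point of the cone $|x_2|<x_1$. On $[0,2^{-N}]$ all the signs are positive, and the increment is at least
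$$2^{-N}\sum_{t\le N}(2\gamma)^t\ge c\,\omega(2^{-N}).$$
The modulus of Theorem 1 is thus attained, including at the threshold $\rho=1$.

*Example 2:* Let $\Lambda>0$, $\nu\ge0$, and $\lambda=\nu+1/\Lambda$. In analogy with the discounted example in [4], consider the single planar mode given in polar coordinates by
$$\dot\theta=\lambda\sin\theta,\qquad\tfrac{d}{dt}\log\|z\|^2=-1/\Lambda-|\sin\theta| .$$
Angles grow at rate at most $\lambda$, so $\nu$ is an expansion rate. Also, $J^*\le\Lambda$ on $S$, with equality at $\theta=0$.

From a small angle $\delta$ we have $\tan(\theta/2)=e^{\lambda t}\tan(\delta/2)$. Hence $\sin\theta\ge\delta e^{\lambda t}/2$ up to the time $T=\lambda^{-1}\log(1/\delta)$. At this initial point,
$$\Lambda-J^*=\int_0^\infty e^{-t/\Lambda}\Big(1-e^{-\int_0^t\sin\theta}\Big)dt\ge c\delta\int_1^Te^{\nu t}dt\ge c\,\omega(\delta).$$
So the modulus of Theorem 2 is attained for every $\Lambda>0$ and $\nu\ge0$.

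*Example 3:* For $\nu>0$, the exponent cannot be improved even for linear modes. Take $2\mu>1/\Lambda$ and
$$A_1=\operatorname{diag}(-\mu,\mu+\nu),\qquad A_2=-I/\Lambda,\qquad K_{12}=K_{21}=\Lambda/2 .$$
The largest trace is $\nu$. We have $J_2^*(x)=\Lambda\|x\|^2/2$ and $J_1^*(x)\le\Lambda\|x\|^2$. Moreover $J_1^*(1,0)\le1/(2\mu)$, while minimizing over the first switching time gives
$$J_1^*(1,\delta)-\frac1{2\mu}\ge\inf_{t\ge0}\Big\{\Big(\Lambda-\frac1{2\mu}\Big)e^{-2\mu t}+\Lambda\delta^2e^{2(\mu+\nu)t}\Big\}\ge c\,\delta^{2\mu/(2\mu+\nu)} .$$
The exponent tends to $1/(1+\Lambda\nu)$ as $2\mu\downarrow1/\Lambda$.

### B. Sharpness of the Convergence Rate

*Theorem 5:* Let $\Lambda>0$. Suppose either that $\nu>0$ and $1/(1+\Lambda\nu)<\beta<1$, or that $-1/\Lambda<\nu<0$ and $\beta=1$. There are constants $c,C>0$ and a four-mode system in $\mathbb R^4$ with the following properties. It has expansion rate $\nu$, and it satisfies Assumption 2 with the given $\Lambda$ for every $K\ge0$. If $K_{ij}=\kappa\in[0,c]$ for $i\ne j$ and $J_i^0(x)=2\Lambda\|x\|^2$, then for every $T_0>0$ and $k\ge1$,
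$$\max_i\sup_S(J_i^k-J_i^*)\ge c\,k^{-\beta}\exp\big(-C\kappa^{1/(1+\beta)}k\big).$$

The proof is in the appendix. For $\beta=1$, the bound matches Theorem 3(a) up to the values of the constants. For $\nu>0$, it shows that $\alpha$ cannot be replaced by a larger number in either factor of the bound $Ck^{-\alpha}\exp(-c\kappa^{1/(1+\alpha)}k)$. To see this, choose $\beta$ close to $\alpha$. For the first factor, take $\kappa=0$. For the second, fix a sufficiently small $\kappa>0$ and let $k\to\infty$.

## VII. CONCLUSIONS AND FUTURE WORK

For asymptotically controllable switched homogeneous systems with locally Lipschitz modes, continuity of the value function does not require positive switching costs. A bound on the value and a bound on the growth of areas determine a modulus of continuity. That modulus in turn controls the errors of value iteration and of sampling.

The system in Theorem 5 has nonsmooth vector fields, so the theorem does not exclude faster convergence for smooth or linear modes. We also do not claim optimality for the logarithmic factors in Theorem 3 at $\nu=0$, or for the sampling rates in Theorem 4.

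## APPENDIX: A SYSTEM WITH SLOW VALUE ITERATION

*Proof:* [Theorem 5] We first treat $\beta<1$. Put $\lambda=1/\beta$ and fix a small $\varepsilon\in(0,1/4]$.

*The system.* Describe $z\in\mathbb R^4$ by $R=\|z\|^2$ and by stereographic coordinates $w=(\xi,y,b)$ of $\hat z$. Equip $\mathbb R^3$ with the 1-norm. Let $\zeta(w)$ be the minimum of 1 and the distance from $w$ to the segment $\{0\}\times\{0\}\times[0,1]$. Let $\bar b$ be the point of $[0,1]$ nearest to $b$. Choose a compactly supported $\chi:\mathbb R^3\to[0,1]$ that equals 1 on $\{\zeta<1\}$ and has Lipschitz constant at most $\varepsilon/(\lambda+2)$.

The modes are the pairs $(u,v)\in\{-1,1\}\times\{0,1\}$, with dynamics
$$\dot w=\chi(w)\,(u,\ \lambda\zeta-v\bar b,\ 0),\qquad\dot R=-(1-p)R,\qquad p=\varepsilon(v+\zeta).$$
Near the pole of the projection, $\dot w=0$ and $p$ is constant in each mode. These equations therefore define degree-1 homogeneous Lipschitz fields on $\mathbb R^4$.

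The field for $w$ is $(\lambda+\varepsilon)$-Lipschitz. It is supported in a compact set, where the chart metric and the spherical metric are equivalent. Also,
$$e^{-(t-t')}\le R(t)/R(t')\le e^{-(1-2\varepsilon)(t-t')}\qquad(t'\le t).$$
Hence $\lambda-1+3\varepsilon$ is an expansion rate, and never switching gives $J^*\le1/(1-2\varepsilon)$ on $S$. Since $\lambda-1<\Lambda\nu$, the product of these two numbers is below $\Lambda\nu$ for small $\varepsilon$. Rescaling time by a constant then gives the required $\Lambda$ and $\nu$, and it changes costs and $\kappa$ only by a constant factor. It thus suffices to prove the estimate for the unscaled system with the smaller terminal cost $J^0=2R$.

Let $s>0$ be small, set $b=s^{1-\beta}$, and start from $R=1$ and $w=(0,0,b)$. Along every trajectory, $b$ is constant and $\zeta=\min\{1,|\xi|+|y|\}$. For this $b$, define
$$D=\{\zeta\le s/4\},\qquad\psi(y)=\varepsilon\min\{y_+/b,\ y_+^\beta,\ 1\}.$$
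Then $\psi=\varepsilon y/b$ on $[0,s]$, $\psi=\varepsilon y^\beta$ on $[s,1]$, and $0\le\psi'\le\varepsilon/b$ almost everywhere.

*Step 1: an upper bound on $D$.* Let $0<\eta\le1/4$ and $\kappa\le\eta^2s^{1+\beta}$. We claim that, in every mode, for $R=1$ and $w\in D$,
$$J^*\le1+\psi(y)+C(\eta s^\beta+s^{2\beta}+s), \tag{12}$$
with $C$ independent of $\eta$ and $s$.

Use $u$ to steer $\xi$ to zero and then to oscillate between $\pm\eta s$. The integral of $|\xi|$ over each unit interval is at most $\eta s+s^2$. At each integer time at which $y>0$, set $v=1$ until $y=0$. At all other times, set $v=0$.

While $v=0$, we have $\dot y\ge0$ and $\frac d{dt}y_+\le\lambda(y_++|\xi|)$. While $v=1$ and $\zeta\le Cs$, we have $\dot y\le-b(1-Cs^\beta)$. By induction over unit intervals, $-s/4\le y\le Cs$ at all times, and $y_+\le C(\eta s+s^2)$ at positive integer times.

The interval with $v=1$ that begins at time zero lasts at most $(1+Cs^\beta)y_+(0)/b$. Each later one lasts at most $C(\eta s+s^2)/b$. There are at most $C/(\eta s)$ switches per unit time. Since $R\le e^{-t/2}$ and $\int_0^\infty R=1+\int_0^\infty pR$, adding the costs gives (12).

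*Step 2: a lower bound along any plan.* Put
$$\Gamma=p+\tfrac d{dt}\psi(y)-(1-p)\psi(y),$$
so that $\Gamma R=pR+\frac d{dt}(\psi R)$. Let $W(t)$ be the remaining cost of a plan of duration $T$, including the terminal cost $2R(T)$. Discarding the switching costs and using $\psi\le1/2$ gives
$$W(t)\ge R(t)\big(1+\psi(y(t))\big)+\int_t^T\Gamma R+\tfrac12R(T). \tag{13}$$

We check that $\Gamma\ge0$ almost everywhere. The corners of $\psi$ cause no difficulty, because $\dot y=0$ almost everywhere on each level set of $y$.

- If $\zeta=1$, then $p=\varepsilon(v+1)$, $\frac d{dt}\psi\ge-\varepsilon v$, and $\psi\le\varepsilon$.
- If $\zeta<1$ and $y\ge s$, then $\Gamma\ge\varepsilon v+\psi'(y)(\lambda y-vb)-\psi\ge0$, since $\lambda y\psi'(y)=\psi$.
- If $\zeta<1$ and $0<y<s$, then $\Gamma\ge\varepsilon(\lambda\zeta-y)/b\ge\varepsilon(\lambda-1)\zeta/b$.
- If $\zeta<1$ and $y\le0$, then $\Gamma\ge\varepsilon v=\varepsilon(\lambda\zeta-\dot y)/b$.

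The last two cases also give
$$\Gamma\ge\frac{\varepsilon(1-\beta)}b\Big(\lambda\zeta+\frac d{dt}y_-\Big)\qquad\text{when }\zeta<1\text{ and }y<s. \tag{14}$$

*Step 3: a plan with at most $k$ switches incurs a loss.* The function $\zeta$ is $(1+\lambda)$-Lipschitz in time. For small $s$, it therefore stays below 1 on any interval with $\int\zeta\le s/2$ that has length 1 or starts in $D$.

Consider a unit interval with $\int\zeta<s/2$ and $N$ interior switches. On a piece of length $\tau$ without switches, $\dot\xi$ is constant and equal to $\pm1$, so $\int|\xi|\ge\tau^2/4$. The Cauchy–Schwarz inequality gives $s/2>1/(4(N+1))$. Hence $N\ge1/(4s)$ when $s\le1/4$.

Let $t_1$ be the first nonnegative integer such that $T<t_1+1$ or $\int_{t_1}^{t_1+1}\zeta\ge s/2$. Then $t_1\le\min\{T,4ks\}$. Let $t\le t_1$ be the last time at which $w\in D$. If $t_1\ge t+2$, then $\int_t^{t+2}\zeta\ge s/2$. Otherwise $t_1+1<t+3$. In both cases,
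$$T\le t+3\qquad\text{or}\qquad\int_t^{t+3}\zeta\ge s/2 .$$

Under the first alternative, $R(T)\ge e^{-3}R(t)$. Under the second, choose $t'\le t+3$ with $\int_t^{t'}\lambda\zeta=s/2$. On $[t,t']$ we have $\zeta<1$, and $y\le3s/4$ because $\dot y\le\lambda\zeta$. Since $y_-(t)\le s/4$, (14) gives
$$\int_t^{t'}\Gamma\ge\varepsilon(1-\beta)s^\beta/4 .$$
Under either alternative, (13) yields
$$W(t)\ge R(t)\big(1+\psi(y(t))+c_1s^\beta\big), \tag{15}$$
where $c_1>0$ depends only on $\varepsilon$ and $\beta$.

*Step 4: conclusion.* Fix $\eta$ and $s_0$ so small that the preceding steps apply for $s\le s_0$ and the error term in (12) is at most $c_1s^\beta/2$. By (12) and (15),
$$W(t)\ge J^*(z(t))+\tfrac12c_1s^\beta R(t).$$
The part of the plan before time $t$ has nonnegative gap, and $R(t)\ge e^{-4ks}$. Every $k$-stage plan has at most $k$ switches, so at the initial point
$$J^k-J^*\ge\tfrac12c_1s^\beta e^{-4ks}.$$
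For $\kappa\le\eta^2s_0^{1+\beta}$, take
$$s=\max\big\{s_0/k,\ (\kappa/\eta^2)^{1/(1+\beta)}\big\}.$$
This proves the theorem for $\beta<1$.

For $\beta=1$, replace the equation for $y$ by $\dot y=0$. Then $-1+3\varepsilon$ is an expansion rate, and the same rescaling applies because $\Lambda\nu>-1$. Along the trajectories considered, $y=\psi=0$. Step 1 with $v=0$ gives $J^*\le1+C(\eta s+s^2)$ at the points of $D$ with $y=0$. Inequality (13) holds with $\Gamma=p\ge\varepsilon\zeta$, so the two alternatives in Step 3 give (15) directly. Step 4 is unchanged. ■
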